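# THE ARITHMETIC COST OF ORDERED-ROTATION BLIND SIGNAL SEPARATION: LOWER BOUNDS AND FAST EXACT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Douglas and Sun gave two adaptive algorithms for separating $n$ sources at a cost of order $n^2$ operations per sample. In this paper, we determine how far this cost can be reduced, in exact real arithmetic, without changing any output. If a latency of $L=n^a$ samples is allowed, $0\le a\le1$, then for almost every initial matrix the least cost per sample of either algorithm is $n^{\omega(a)-a+o(1)}$. Here $\omega(a)$ is the exponent of multiplying an $n\times n$ matrix by an $n\times n^a$ matrix. With no delay, the $6n^2+4n$ multiply/accumulates of the equivariant algorithm can be reduced to $n^2+o(n^2)$, and this leading constant is optimal. The lower bounds extend to every separator whose error tends to zero, for almost every mixing matrix and temporally i.i.d. sources with a density.

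## 1. INTRODUCTION

Blind signal separation (BSS) is the recovery of source signals from linear mixtures whose coefficients are unknown. An adaptive separator multiplies each measured vector by a demixing matrix and then revises that matrix. For $n$ sources, standard procedures such as EASI [2] spend order $n^2$ operations on each task.

The ordered-rotation algorithms of Douglas and Sun [1] are designed for mixtures containing both signs of kurtosis. Their updates contain triangular matrix products that seem to need order $n^3$ operations. A row-by-row recursion lowers the count to $(4n+3m+3)n$ multiply/accumulates (MACs) for prewhitened data with $m$ negative-kurtosis sources, and to $6n^2+4n$ MACs for the equivariant version. We ask how much lower it can go.

Methods that trade delay for arithmetic in adaptive systems are of two kinds:

- *block-adaptive* methods, which freeze the coefficients over a block of samples and thereby change the algorithm, and
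- *block-exact* methods, such as the fast exact LMS filter of Benesty and Duhamel [3], which reproduce the sample-by-sample outputs.

Block-exact methods usually rely on each update having low rank. An ordered-rotation update generically has rank at least $n-1$. The self-stabilized update also depends on the inner products between the rows being adapted. We know of no earlier subquadratic implementation of these updates.

In this paper, we give such implementations and matching lower bounds. We count operations on exact real numbers, and data movement is free. For a latency of $L=n^a\le n$ samples, the results are as follows:

1. For every $\eta>0$, both algorithms can be reproduced exactly with $O(n^{\omega(a)-a+\eta})$ operations per sample. The bound holds over every run of $L$ samples, and not only in the long-term average.
2. With no delay, the equivariant algorithm can be reproduced with $n^2+o(n^2)$ MACs per sample. Adaptation then costs asymptotically nothing beyond filtering.
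3. For almost every initial matrix, neither the exponent in item 1 nor the constant in item 2 can be improved. Nor can any other separator with vanishing error improve them, for almost every mixing matrix and temporally i.i.d. sources with a density.
4. For most orthogonal mixtures of white, temporally independent sources, a separator that is linear within each block and has cost $c\ge n$ recovers at most a fraction $O(cL\log n/n^2)$ of the source energy.

Several of our tools are known. Accumulating elementary transformations for fast matrix multiplication goes back to Schönhage [4]. Section 4.2 uses the arithmetic of quasiseparable matrices [5]. Rebuilding a data structure in the background is a technique of Overmars and van Leeuwen [6], and look-ahead has been exploited for dynamic matrix inversion [7]. The lower bounds draw on the parameter count of Motzkin and Belaga [8, Chap. 5], on differentiation of programs [9], and on counting sign patterns [14].

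## 2. REVIEW OF ORDERED-ROTATION BSS AND ITS COST

The measurements are $x(k)=As(k)\in\mathbb R^n$, where $n\ge2$ and $A$ is nonsingular. For prewhitened data, $A$ is orthogonal. The desired output is $y(k)=\Pi s(k)$ for some signed permutation matrix $\Pi$.

**Algorithm P** is the prewhitened algorithm in Table 1 of [1]. It starts from an orthogonal matrix $W(0)$ with rows $w_i^T$. At time $k$ it sets $z_0=q_0=0$ and computes, for $i=1,\dots,n$,

$$y_i=w_i^Tx,\qquad \epsilon_i=\beta_iy_i^3,\qquad z_i=z_{i-1}+\epsilon_iw_i,\tag{1}$$

$$\begin{cases}q_i=q_{i-1}+(w_i^Tz_i)w_i,\quad \zeta_i=w_i^Tq_i,& i\le m,\\ q_i=q_{i-1},\quad \zeta_i=\epsilon_i,& i>m,\end{cases}\tag{2}$$

$$w_i(k+1)=w_i+\zeta_ix-y_iz_i.\tag{3}$$

**Algorithm E** is the equivariant algorithm in Table 2 of [1]. It starts from a nonsingular $B(0)$ and computes $y(k)=B(k)x(k)$ and

$$B(k+1)=K(k)B(k),\qquad K=(1+\mu)I-\mathrm{tri}[y\epsilon^T]+(\epsilon-\mu y)y^T.\tag{4}$$

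Here $\mu>0$, $\epsilon_i=\beta_iy_i^3$, and tri keeps the lower triangle with its diagonal. The matrix equations in [1] place the step sizes slightly differently from the tables. Our proofs apply to both placements and to all values of $m$ and $\beta_i$.

A *machine* reads the samples in order. Its operations are $+,-,\times,\div$ and sign tests. It may use arbitrary real constants, which may depend on the initial matrix and even on $A$. Period $k$ lasts from the reading of $x(k)$ to the reading of $x(k+1)$. The machine has

- *latency* $L$ if it emits $y(k)$ by the end of period $k+L-1$, and
- *cost* at most $c$ if it performs at most $cL$ operations in any $L$ consecutive periods.

Thus $L=1$ means no delay. A MAC consists of one multiplication and one addition. Throughout, $1\le L\le n$ and

$$a=\log_nL,\qquad \Theta=n^{\omega(a)},\qquad \omega=\omega(1).\tag{5}$$

Let $M(\ell,L)$ operations suffice for a matrix product whose dimensions are $\ell,\ell,L$ in any order. The *rank* of a bilinear map is the least number of products of two linear forms, one in each argument, whose span contains its components. The *border rank* is the least $r$ for which the map is a limit of maps of rank at most $r$. We use three standard facts [8, Chaps. 15 and 20], [10], [11].

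- **(M1)** $\omega(0)=2$, and $\omega(a)\le\omega(b)\le\omega(a)+b-a$ for $a\le b$.
- **(M2)** For each $\eta>0$, one can take $M(\ell,L)=O(\ell^{\omega(\log_\ell L)+\eta})$ for $L\le\ell$. The constant depends only on $\eta$, as follows from (M1) by rounding $\log_\ell L$ up to a finite grid.
- **(M3)** Multiplication of an $n\times n$ matrix by an $n\times L$ matrix has border rank at least $\Theta$.

## 3. ANALYSIS

### 3.1. Derivatives of Short Programs

Let $Y(k)=[y(k)\cdots y(k+L-1)]$, and form $S(k)$ from the sources in the same way. Fix the samples before time $k$, so that everything computed from them is a constant. The machine then obtains $Y(k)$ from the *window* $x(k),\dots,x(k+2L-2)$ in at most $2cL$ operations.

Each execution path is a branch-free *program*. Its *Jacobian*, at a point where it does not divide by zero, is the derivative of $Y(k)$ with respect to the first $L$ samples of the window. This is an $N\times N$ matrix, where $N=nL$. Let $\mathcal J_t$ be the set of all Jacobians of programs with at most $t$ operations. Let $\mathcal G$ denote either $GL(n)$ with Lebesgue measure or $O(n)$ with Haar measure.

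**Lemma 1: Matrices That Short Programs Cannot Approximate.**

*1.1 Let $\Lambda$ be a nonsingular diagonal $L\times L$ matrix. If $18t<\Theta$, then $\Lambda\otimes B$ lies outside the closure of $\mathcal J_t$ for almost every $B\in\mathcal G$.*

*1.2 Let $L=1$ and fix $t$. Consider the programs with at most $t$ operations, of which fewer than $n^2-2n$ are additions or subtractions. The closure of the set of their Jacobians has Lebesgue measure zero.*

**Proof:** The differential of an operation with operands $u,v$ has the form $\lambda\,du+\lambda'\,dv$. Regard these $2t$ coefficients as free variables. A *wiring* $\sigma$ identifies each operand and each output with one of the $N$ variables, an earlier result, or a quantity with zero differential. There are at most $(t+N+1)^{2t+N}$ wirings. Each defines a polynomial map $F_\sigma:\mathbb R^{2t}\to\mathbb R^{N\times N}$ of degree at most $t$, and

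$$\mathcal J_t\subset Z=\bigcup_\sigma F_\sigma(\mathbb R^{2t}).\tag{6}$$

Every partial derivative of $F_\sigma$ has rank at most one. Indeed, it is the column of sensitivities of the outputs to one result, multiplied by the row representing the differential of one operand.

Suppose that 1.1 fails. Then the semialgebraic set $\mathcal S=\overline Z\cap(\Lambda\otimes\mathcal G)$ has positive measure in $\Lambda\otimes\mathcal G$.

By Whitney's stratification theorem [12, Sec. 9.7], $\overline Z$ is a finite disjoint union of smooth semialgebraic manifolds, called strata, with two properties. First, $\mathcal S$ and each image in (6) are unions of strata. Second, if points $p_j$ of a stratum $V$ converge to a point $p$ of a stratum $U$, and the tangent spaces $T_{p_j}V$ converge, then their limit contains $T_pU$.

Choose a stratum $U\subset\mathcal S$ of the same dimension as $\mathcal G$, and a point $p=\Lambda\otimes B\in U$. This point lies in the closure of a stratum $V$ contained in the image of some $F_\sigma$. A semialgebraic map has a semialgebraic right inverse on its image, and a semialgebraic map on $V$ is $C^1$ on a dense open subset [13, Chaps. 6 and 7]. At points of this subset, the chain rule places the tangent space of $V$ inside the image of $dF_\sigma$.

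We can therefore choose $p_j\to p$ so that each $T_{p_j}V$ lies in the span of $2t$ matrices of rank at most one. After passing to a subsequence, these spaces converge to a space containing $T_pU$.

Let $h=\lfloor n/2\rfloor$. For $E\in\mathbb R^{h\times h}$, put

$$\Omega(E)=\begin{bmatrix}0&E\\-E^T&0\end{bmatrix},\qquad \phi(E)=\Lambda\otimes\Omega(E)B,$$

appending a zero row and column to $\Omega(E)$ if $n$ is odd. For either choice of $\mathcal G$, we have $\phi(E)\in T_pU$. Let $\phi_j(E)$ be the orthogonal projection of $\phi(E)$ onto $T_{p_j}V$. Then $\phi_j\to\phi$, and each bilinear map $(E,X)\mapsto\phi_j(E)\,\mathrm{vec}X$ has rank at most $2t$.

Hence $(E,X)\mapsto\Omega(E)BX\Lambda$ has border rank at most $2t$. Because $B$ and $\Lambda$ are nonsingular, its first $h$ rows give the product of $E$ with an arbitrary $h\times L$ matrix. Since $n\le3h$, nine such products multiply an $n\times n$ matrix by an $n\times L$ matrix. Now (M3) gives $\Theta\le18t$, a contradiction.

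For 1.2, we write every intermediate result as a constant times a monomial, with integer exponents, in the inputs and in auxiliary quantities $u_1,u_2,\dots$. Products and quotients preserve this form. A sum $\gamma P+\gamma'P'$ with $\gamma\ne0$ equals $\gamma u_j$, where $u_j=P+c_jP'$ contains one new parameter $c_j$. If $\gamma=0$, no new quantity is needed.

With $t_+$ additions and subtractions, the Jacobian is thus one of finitely many rational functions of at most $t_++2n$ variables. These variables are the $c_j$, the $n$ constants multiplying the outputs, and the $n$ coordinates of the evaluation point. The Jacobians lie in a semialgebraic set of dimension less than $n^2$, and its closure has the same dimension. ∎

### 3.2. Lower Bounds for Separators

We consider two classes of machines:

- **(C1)** those with latency $L$ and cost less than $\Theta/(36L)$;
- **(C2)** those with latency one, cost below a fixed finite bound, and fewer than $n^2-2n$ additions and subtractions in each period.

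For (C1), $\mathcal G$ may be either group. For (C2), we take $\mathcal G=GL(n)$.

**Theorem 1: Necessary Cost of Separation.** *Fix either class.*

*1.1 For almost every initial matrix, no machine in the class reproduces the outputs of Algorithm E on all input sequences. For (C1), the same holds for Algorithm P.*

*1.2 Let the vectors $s(k)$ be i.i.d. with a density. For almost every $A\in\mathcal G$ there is a $\delta>0$ such that every machine in the class satisfies, at every time $k$,*

$$\Pr\Big\{\min_\Pi\|Y(k)-\Pi S(k)\|_F\le\delta\Big\}<\frac12.\tag{7}$$

**Proof:** There is a common bound $t$ on the number of operations in a window, and $18t<\Theta$ for (C1). Given the past, a window has at most $3^t$ execution paths.

For 1.1, consider the first window. The outputs of either algorithm are polynomials in the samples. Some path is followed on a set of positive measure, so its outputs equal these polynomials as rational functions. The Jacobian of the polynomials at the origin is therefore a limit of Jacobians of this program.

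A zero sample leaves $W$ unchanged and multiplies $B$ by $1+\mu$. The Jacobian at the origin is thus

$$I_L\otimes W(0)\quad\text{or}\quad\mathrm{diag}\big(1,1+\mu,\dots,(1+\mu)^{L-1}\big)\otimes B(0).$$

Lemma 1 excludes this for almost every initial matrix.

For 1.2, suppose that no $\delta$ works for a given $A$, and take $\delta_j\to0$. For each $j$, choose a machine and a time violating (7). The window is independent of the past, so we may fix a past for which the conditional probability is at least $1/2$.

Next choose one path and one $\Pi$. This gives a program whose error is at most $\delta_j$ on a set $\mathcal E_j$ of windows, where

$$\Pr(\mathcal E_j)\ge(2\cdot3^t\,2^nn!)^{-1}.$$

Pass to a subsequence on which $\Pi$ is fixed.

Each scalar output of the $j$th program is a quotient $f_j/g_j$ of polynomials of degree at most $2^t$, with $g_j\neq0$ wherever the program is defined. Normalize the joint coefficient vector of $(f_j,g_j)$ to unit length. Along a further subsequence, it converges for every output to a nonzero pair $(f,g)$.

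Let $u$ be the corresponding entry of $\Pi A^{-1}[x(k)\cdots x(k+L-1)]$. On $\mathcal E_j$ we have $|f_j-ug_j|\le\delta_j|g_j|$. The windows lying in infinitely many $\mathcal E_j$ have positive probability, and hence positive Lebesgue measure. On them $f=ug$. This identity therefore holds everywhere, and $g$ is not the zero polynomial.

Choose a point at which none of the limiting denominators vanishes and none of the programs divides by zero. Only countably many null sets are excluded. At this point the Jacobians converge to $I_L\otimes\Pi A^{-1}$. By Lemma 1, this can happen only for $A$ in a null set. ∎

*Remark:* The density assumption cannot simply be dropped. For binary sources and a generic known $A$, a binary search on $x_1(k)$ identifies $s(k)$ in $O(n)$ operations.

Theorem 1 does not quantify $\delta$. The next theorem gives an explicit error bound for separators that are linear within a window. These include every separator of the form $y(k)=B(k)x(k)$, with $B(k)$ determined by the past, when $L=1$. They also include block-adaptive methods, for windows that start at a block boundary.

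**Theorem 2: Energy Recovered by a Linear Separator.** *Let $n\ge3$ and $n\le c\le n^2/L$. Let the $s(k)$ be independent, with zero mean and identity covariance. There is an absolute constant $C$ such that the following holds for all $A\in O(n)$ outside a set of Haar probability at most $e^{-n}$. If a machine has latency $L$ and cost at most $c$, and $Y(k)$ is a linear function of the window given the past, then for every $\Pi$*

$$\frac1{nL}E\big\{\|Y(k)-\Pi S(k)\|_F^2\ \big|\ \text{past}\big\}\ge1-\frac{C\,cL\log n}{n^2}.\tag{8}$$

**Proof:** Put $t=\lfloor2cL\rfloor$, so that $N\le t\le2n^2$. Some path computes the linear function on a set of positive measure, so its Jacobian belongs to $\mathcal J_t$.

Let $J_1,\dots,J_L$ be the diagonal $n\times n$ blocks of this Jacobian, and let $\bar J$ be their mean. Since different samples are uncorrelated, the expectation in (8) is at least

$$\sum_j\|J_jA-\Pi\|_F^2\ge L\|\bar JA-\Pi\|_F^2.$$

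If $\bar J=0$, we are done. Otherwise set $U=\Pi^T\bar J/\|\bar J\|_F$. Completing the square gives

$$\|\bar JA-\Pi\|_F^2\ge n-[\mathrm{tr}(UA)]^2.\tag{9}$$

By (6), $U$ lies in the image of one of $e^{O(t\log n)}$ polynomial maps of degree at most $t+1$ in $2t+1$ variables. The extra variable is the scale factor. Round the entries of $U$ down to multiples of $n^{-2}$, obtaining $\hat U$. Then $\|\hat U\|_F\le2$ and $|\mathrm{tr}((U-\hat U)A)|\le1$.

For each polynomial map, $\hat U$ is determined by the signs of $n^2(2n^2+1)$ polynomials. A family of $q$ polynomials of degree at most $d$ in $v\le q$ variables has at most $(8edq/v)^v$ sign patterns, by Warren's theorem in the form given in [14]. Hence there are only $e^{O(t\log n)}$ possible matrices $\hat U$.

For each of them, concentration of Haar measure [15, Chap. 5] gives

$$\Pr\{|\mathrm{tr}(\hat UA)|>u\}\le2e^{-c_0nu^2},$$

where $c_0>0$ is absolute. Take $u^2=C_1t\log n/n$ with $C_1$ large, and apply a union bound. Outside a set of probability at most $e^{-n}$, every possible $U$ satisfies $|\mathrm{tr}(UA)|\le u+1\le2u$. Substitution into (9) proves (8). ∎

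## 4. FAST EXACT IMPLEMENTATIONS

We now construct machines that match Theorem 1. Fix $\eta>0$, and put

$$\tau=\omega+\eta>2,\qquad \theta(\ell)=\frac{\ell}{n}\,\Theta n^\eta.$$

We shall repeatedly use the estimates

$$M(\ell,L)=O(\theta(\ell)),\qquad L\ell^{\tau-1}=O(\theta(\ell)),\qquad L\le\ell\le n.\tag{10}$$

To verify them for $L>1$, let $b=\log_\ell L\ge a$. Since $\omega(a)-1\ge a$, (M1) gives

$$\omega(b)-1\le\omega(a)-1+b-a\le\frac ba\,(\omega(a)-1).$$

As $\ell=n^{a/b}$, it follows that $\ell^{\omega(b)}\le(\ell/n)\Theta$. This inequality also holds for $L=1$, with $b=0$. The first estimate now follows from (M2), and the second from $\omega\le\omega(b)+1-b$.

Splitting matrices into blocks shows that (10) survives constant-factor changes in the dimensions. We may therefore round $L$ down to a power of two, and we may allow $\ell=O(n)$. Our machines work in *rounds*, one after each block of $L$ samples. They do not branch, so a long calculation can be divided evenly among several rounds.

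### 4.1. The Self-Stabilized Algorithm for Prewhitened BSS

Call an algorithm *order-recursive* if it has the following form for some fixed $r$. At time $k$, $r$ vectors called *carriers* enter row 1. They are $x(k)$ and $r-1$ zero vectors. Cell $(i,k)$ receives $w_i(k)$ and the carriers. From the Gram matrix of these $r+1$ vectors, it computes $y_i(k)$ and an $(r+1)\times(r+1)$ matrix, using $O(1)$ additions and multiplications. This matrix transforms the received vectors into $w_i(k+1)$ and the carriers for row $i+1$.

Equations (1)–(3) have this form with the carriers $x,z,q$. So does Sanger's principal component rule [16], with two carriers.

**Theorem 3: Cost of Order-Recursive Algorithms.** *For every $\eta>0$ and $1\le L\le n$, the outputs of any order-recursive algorithm, including Algorithm P, can be reproduced exactly with latency $L$ and cost $O(\Theta n^\eta/L)$.*

**Proof:** We replace the vectors by their coordinates in small spanning sets, together with the Gram matrices of those sets. The spanning vectors need not be linearly independent.

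*Step 1: Tiles.* An $\ell$-*tile* consists of the cells of $\ell$ consecutive rows at $\ell$ consecutive times, where $\ell$ is a power of two. Its inputs are its $\ell$ initial rows and the $r\ell$ carriers entering its first row. Its outgoing vectors are its final rows and the carriers leaving its last row.

We claim that the Gram matrix $Q$ of the inputs yields, in $O(\ell^\tau)$ operations, all the $y_i(k)$ of the tile and the coordinates of its outgoing vectors in terms of its inputs.

For $\ell=1$, this is the definition of a cell. Otherwise split the tile into four, and process them in the order upper early, lower early, upper late, lower late. The inputs of each subtile are inputs of the tile or outgoing vectors of an earlier subtile. Their coordinates are therefore known, and we list them as the rows of a matrix $X$.

Their Gram matrix is $XQX^T$. A recursive call returns a coordinate matrix $G$, and $GX$ expresses the outgoing vectors of the subtile in the inputs of the tile. The operation count satisfies $f(\ell)=4f(\ell/2)+O(\ell^\tau)$. Since $\tau>2$, the claim follows.

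*Step 2: Engines.* Step 1 needs all the inputs in advance. An $\ell$-*engine* evaluates a tile as its inputs arrive. It starts with the Gram matrix of the initial rows and is called at most $\ell/L$ times.

Each call supplies the inner products of the next $rL$ entering carriers with each other and with all earlier inputs. The engine returns the $y_i(k)$ for those $L$ times and the coordinates of the leaving carriers. These coordinates involve only inputs already received. Let $e(\ell)$ bound the operations in one call. The engine does no work between calls.

For $\ell=4L$, each call can repeat Step 1 with the future carriers set to zero. By (10),

$$e(4L)=O(L^\tau)=O(\theta(4L)).\tag{11}$$

*Step 3: Relaying engines.* Let $\ell\ge4L$, and consider a group of $\ell$ rows. Suppose that all vectors are described by $O(\ell)$ coordinates, relative to a set with Gram matrix $Q$. The initial rows and their Gram matrix are given. Each round supplies the coordinates of the entering carriers and any new entries of $Q$ that they require.

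We claim that the group can be run for any number of rounds, returning its outputs and leaving carriers in the same round, with at most

$$3e(\ell)+O(\theta(\ell))\tag{12}$$

operations per round.

Divide time into epochs of $\ell/2$ samples. An epoch has $R=\ell/(2L)$ rounds, and $R$ is even. Engine $j$ starts from the rows at the beginning of epoch $j$ and processes epochs $j$ and $j+1$. Engine 0 supplies the results for epochs 0 and 1 directly. Each later engine follows Table 1.

**Table 1: Schedule for Engine $j\ge1$**

| Time | Action |
|---|---|
| First half of epoch $j$ | Compute the rows at the start of epoch $j$ and their Gram matrix |
| Second half of epoch $j$ | Call the engine twice per round on the stored carriers of epoch $j$ |
| Epoch $j+1$ | Call the engine once per round and return its results |

The first action uses the rows at the start of epoch $j-1$ and the stored carriers of that epoch. It applies Step 1 to two stacked $(\ell/2)$-tiles, with a bounded number of coordinate changes. Its $O(\ell^\tau)$ operations are spread over $R/2$ rounds, giving $O(L\ell^{\tau-1})=O(\theta(\ell))$ per round.

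In round $R/2+i$ of the epoch, the second action processes blocks $2i-1$ and $2i$. These have arrived, because $2i\le R/2+i$. The engine has therefore caught up by the end of epoch $j$.

At most three calls occur in any round. For one call, let the rows of $X_1$ be the coordinates of the new carriers. Let the rows of $X$ be the coordinates of all that engine's inputs so far. The required inner products are $(X_1Q)X^T$, and the returned coordinates are converted by multiplication by $X$. Each of these products has dimensions $O(L),O(\ell),O(\ell)$. Estimate (10) now gives (12).

*Step 4: Recursion.* Choose a constant power of two $D$ with $\log_D3\le\eta$. To construct a $D\ell$-engine, divide its rows into $D$ groups of $\ell$ rows. Use its own $(r+1)D\ell$ inputs as the spanning set. Entries of $Q$ belonging to future inputs are not needed and may be set to zero. The initial Gram matrix of each group is a submatrix of the one given.

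In each call, apply Step 3 to the groups in order, passing the carriers from each group to the next. This gives

$$e(D\ell)\le3D\,e(\ell)+O(\theta(D\ell)).$$

Since $\theta(D\ell)=D\theta(\ell)$, (11) implies $e(\ell_j)=O(3^j\theta(\ell_j))$ for $\ell_j=4LD^j$.

Take the least $j$ with $\ell_j\ge n$. Then $\ell_j=O(n)$ and $3^j=O(n^\eta)$. Append inactive rows to reach $\ell_j$ rows, and apply Step 3 to this single group in the standard coordinates of $\mathbb R^n$. Here $Q=I$, and $W(0)W^T(0)$ is a constant of the machine.

Every round costs $O(\Theta n^{2\eta})$ operations. Replacing $\eta$ by $\eta/2$ proves the theorem. ∎

*Remark:* The proof uses the ordering of the rows. Because no row depends on a later one, the upper part of a tile can run ahead of the lower part. The argument does not cover self-stabilized rules that use the full matrix $WW^T$ in place of its triangle.

### 4.2. The Equivariant Algorithm

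Algorithm E is not order-recursive in the above sense, because the last term in (4) couples every row to every other. We use instead the fact that $K(k)$ depends only on $y(k)$.

**Theorem 4: Cost of Algorithm E.**

*4.1 For every $\eta>0$ and $1\le L\le n$, the outputs of Algorithm E can be reproduced exactly with latency $L$ and cost $O(\Theta n^\eta/L)$.*

*4.2 Suppose that $\ell\times\ell$ matrices can be multiplied in $O(\ell^\tau)$ operations, where $2<\tau<3$. Then the outputs can be reproduced with no delay using $n^2+O(n^{1+1/(4-\tau)})$ MACs in every period.*

**Proof:** Let $H\ge L$ be a power of two with $H=O(n)$. Pad the data and $B(0)$ with zeros so that $H$ divides the dimension. All lengths $\ell$ below are powers of two not exceeding $H$.

*Step 1: Representation.* Say that a matrix has *order* $\ell$ if it is stored as $F+UV^T$, where $U,V$ have $\ell$ columns and $F$ is the map $u\mapsto v$ defined by

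$$\begin{bmatrix}v_p\\h_p\end{bmatrix}=G_p\begin{bmatrix}u_p\\h_{p-1}\end{bmatrix},\qquad h_0=0.\tag{13}$$

Here $u_p,v_p$ are consecutive blocks of length $\ell$, the state $h_p$ lies in $\mathbb R^\ell$, and each $G_p$ is a stored $2\ell\times2\ell$ matrix.

The matrix $K(k)$ has order one. Its recurrence is $h_i=h_{i-1}+\epsilon_iu_i$ and $v_i=(1+\mu)u_i-y_ih_i$, with $U=\epsilon-\mu y$ and $V=y$.

Applying an order-$\ell$ matrix to $L'\le\ell$ columns costs $O((n/\ell)M(\ell,L'))$. The same holds for its transpose, by running (13) backward with $G_p^T$.

The product of two order-$\ell$ matrices $K'=F'+U'V'^T$ and $K=F+UV^T$ is

$$K'K=F'F+(F'U)V^T+U'(K^TV')^T.$$

To represent $F'F$, stack the two states and join adjacent blocks in pairs. Each new matrix $G_p$ is then a product of four matrices of size $4\ell$. Thus $K'K$ is obtained with order $2\ell$ in $O(n\ell^{\tau-1})$ operations.

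*Step 2: One block.* For a time interval $I$, let $K_I$ be the product of its matrices $K(k)$, with later factors on the left. Suppose that $B(k)X$ is known, where $X$ contains the $\ell$ samples starting at time $k$. We compute their outputs and $K_{[k,k+\ell)}$ recursively.

For $\ell=1$, the output is already known, and $K(k)$ takes $O(n)$ operations. Otherwise, process the first half of the samples and apply the resulting product to the remaining columns of $B(k)X$. Then process the second half, and multiply the two products. The count satisfies $f(\ell)=2f(\ell/2)+O(n\ell^{\tau-1})$, so a block of $L$ samples costs $O(nL^{\tau-1})$.

*Step 3: Background work.* For $L<\ell\le H$ and $I=[(j-1)\ell,j\ell)$, compute $K_I$ from its two halves during the rounds of $[j\ell+\ell/2,(j+1)\ell)$. By induction the halves are ready in time, and $K_I$ is ready $\ell$ samples after $I$ ends. Summed over $\ell$, this work costs $O(nLH^{\tau-2})$ per round.

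During $[(j+1)H,(j+2)H)$, for $j\ge1$, also compute the dense matrix

$$B(jH)=K_{[(j-1)H,\,jH)}\,B((j-1)H).$$

This takes $O((n/H)^2H^\tau)$ operations, or $O(n^2LH^{\tau-3})$ per round.

*Step 4: Filtering.* For a block $X$ starting at time $k$, define

$$k_*=H\max(\lfloor k/H\rfloor-2,0),\qquad k_\ell=\ell\max(\lfloor k/\ell\rfloor-1,0).$$

The matrix $B(k_*)$ is ready. The points $k_*\le k_H\le k_{H/2}\le\dots\le k_L\le k$ divide $[k_*,k)$ into pieces:

- $[k_*,k_H)$ consists of at most one aligned interval of length $H$;
- each $[k_{2\ell},k_\ell)$ consists of at most two aligned intervals of length $\ell$;
- $[k_L,k)$ consists of at most one block.

The products for all these intervals are ready, by Steps 2 and 3. Compute $B(k_*)X$ and apply them in chronological order. The result is $B(k)X$, as required in Step 2.

The total count for one round is

$$M(n,L)+O\Big(\sum_{L\le\ell\le H}\frac n\ell M(\ell,L)+nLH^{\tau-2}+n^2LH^{\tau-3}\Big).\tag{14}$$

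For 4.1, take $n\le H<2n$. By (10), the count is $O(\Theta n^\eta\log n)$. Reducing $\eta$ absorbs the logarithm.

For 4.2, take $L=1$. The dense product involves only the original $n\times n$ entries and uses $n^2$ MACs. The rest of (14) is $O(nH+n^2H^{\tau-3})$. Choosing $H$ within a factor of two of $n^{1/(4-\tau)}$ completes the proof. ∎

## 5. OPERATION COUNTS

Theorems 1, 3 and 4 show that, for almost every initial matrix, the least cost $c^*$ of either algorithm satisfies

$$\frac{n^{\omega(a)}}{36L}\le c^*\le\frac{n^{\omega(a)+o(1)}}{L}.\tag{15}$$

This conclusion does not depend on the numerical value of $\omega(a)$.

The published bounds in [18] give $\omega(a)=2$ for $a\le0.321334$ and $\omega\le2.371552$. Recent preprints give $\omega\le9/4$ [19] and, more generally, $\omega(a)=2$ for $a\le1/2$ and $\omega(a)\le1+a+1/(4a)$ for $a\ge1/2$ [20]. Table 2 lists the consequences. Its first row needs only Strassen's algorithm [17], and its last two rows use [19] and [20].

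**Table 2: Cost per Sample of Exact Implementations**

| Algorithm and latency | Count in [1] | Upper bound | Lower bound |
|---|---|---|---|
| E, $L=1$ | $6n^2+4n$ MACs | $n^2+O(n^{1.84})$ MACs | $n^2-2n$ additions and subtractions |
| P or E, $L\le\sqrt n$ | order $n^2$ | $n^{2+o(1)}/L$ | $n^2/(36L)$ |
| P or E, $L=n$ | order $n^2$ | $n^{\omega-1+o(1)}\le n^{5/4+o(1)}$ | $n^{\omega-1}/36$ |

These counts are asymptotic, and we make no claim of a speedup at practical sizes. Our implementations round differently from those in [1], and their finite-precision behavior has not been analyzed.

## 6. CONCLUSIONS

In this paper, we have identified the arithmetic cost of both ordered-rotation algorithms at every latency up to $n$, within a factor $n^{o(1)}$ and for almost every initial matrix. It equals the cost of applying a fixed generic demixing matrix to the data. Because the outputs are unchanged, any convergence property that the original recursions have in exact arithmetic carries over. For the equivariant algorithm with no delay, the optimal leading constant in the MAC count is one. The corresponding constant for the self-stabilized prewhitened algorithm remains open.
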